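# Exact Credit Bounds for the Credit-Based Shaper under Concave Arrival Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Time-Sensitive Networking (TSN), the latency guaranteed to a class under the Credit-Based Shaper (CBS) grows with the upper bound used for its credit. The usual bounds ignore how much traffic the other shaped classes carry. We determine the least upper bound, for any number of classes, when the classes have concave arrival curves. We assume that the idle slopes sum to less than the line rate, that all credits are frozen at the same times, and that arrival curves are expressed in non-frozen time. Tightness also assumes that packets may be arbitrarily short. The bound can be smaller than every traffic-independent bound by an arbitrarily large factor. We give formulas for the three highest classes and a graph search of arbitrary precision for the others. We also give a one-parameter closed form that is within a factor 3.78 of the exact value for every class.

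## I. Introduction

A TSN port uses the CBS to share its line among Audio-Video Bridging (AVB) classes. An upper bound on the credit of a class yields a service curve, and hence delay and backlog bounds [2], [3]. Two families of bounds cover any number of classes and are our points of comparison. The first, by Mohammadpour, Stai and Le Boudec ("M-bounds", [1]), is tight for the two highest classes when arrivals are unconstrained. Zhao et al. [3] extend it to credits that grow during guard bands. The second comes from the eligible-interval analysis of Cao et al. ("C-bounds", [4]), for ports without scheduled traffic. It is smaller from the third class on, and is tight under additional conditions.

Neither family uses arrival constraints on the AVB classes, although a network calculus analysis has them at hand. Ignoring them can be costly [5]. Response-time analyses such as [6] do use the arrival patterns of periodic flows, but we know of no earlier determination of the worst-case credit under arrival curves.

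In the model of Section II, we prove the following.

- Theorem 1 gives the least upper bound on the credit of every class, for arbitrary concave arrival curves. Propositions 1 and 2 evaluate it for classes 2 and 3, and for all classes in a special case. In general, we compute it to any precision by a search whose cost is exponential in the number of classes (Proposition 3).
- Theorem 2 gives a closed form, with one scalar parameter, that is within a factor 3.78 of this bound for any number of classes. Without arrival curves the factor is 2.78.
- No traffic-independent bound is within a constant factor. The M- and C-bounds are not within a constant factor even when arrivals are unconstrained (Proposition 4).

Section V gives numerical results.

## II. System Model & Existing Credit Bounds

We use the scheduler of [1]. A line of rate $c$ serves, in decreasing priority, Control-Data Traffic (CDT), AVB classes $1,\dots,p$, and Best Effort (BE) traffic. Queues are FIFO. Class $j$ has idle slope $I_j>0$, with $\sum_j I_j<c$. Its packets have any length in $(0,L_j]$, and finitely many arrive in finite time. Let $\bar L_i=\max(L_{i+1},\dots,L_p,L_{BE})>0$. A set used as a subscript denotes a sum, as in $I_J=\sum_{j\in J}I_j$.

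During gate closures, CDT transmissions and preemption overheads, all credits are frozen and no AVB or BE data is sent. We do not treat AVB gates that close separately, or credits that grow during guard bands. **Time is measured by a clock that stops during frozen periods.** On this clock, the credits $V_j$ obey the following rules.

**R1:** Transmission is non-preemptive. A free line serves the highest backlogged class that is BE or has nonnegative credit.

**R2:** While class $j$ transmits, $V_j$ has slope $I_j-c$.

**R3:** While class $j$ does not transmit, but is backlogged or has negative credit, $V_j$ has slope $I_j$.

**R4:** Otherwise $V_j$ is set to zero, and we say that the class is *at rest*. Initially the system is empty and all classes are at rest.

Let $D_j(s,u)$ be the amount of class $j$ data sent in $[s,u]$. Credits jump only downwards, so

$$V_j(u)\le V_j(s)+I_j(u-s)-D_j(s,u).\tag{1}$$

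Given $u$, let $v\le u$ be the last time at which class $j$ left rest, with $v=u$ if it is at rest at $u$. Every class $j$ packet sent after $v$ arrived at or after $v$, and

$$V_j(u)=I_j(u-v)-D_j(v,u).\tag{2}$$

Class $j$ has an arrival curve $\alpha_j$: at most $\alpha_j(t)$ bits arrive in any closed interval of length $t$. We take $\alpha_j$ concave, continuous and nondecreasing, with $\alpha_j(0)\ge L_j$. We also allow $\alpha_j\equiv+\infty$, which is the setting of [1].

Curves given in real time can be converted. If any real interval of length $d$ contains at most $(b+rd)/c$ frozen time, with $r<c$, then a concave real-time curve $\alpha$ gives the concave curve $\alpha\big((ct+b)/(c-r)\big)$.

Let $V_i^*$ be the supremum of $V_i(t)$ over all times and all trajectories that obey R1–R4 and the arrival curves. Our worst-case scenarios use no frozen period and may use short packets. With a prescribed gate schedule or a minimum packet length, $V_i^*$ remains an upper bound but need not be tight.

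From now on, fix $i$ and let $H=\{1,\dots,i-1\}$. The M-bound is

$$V_i^{\mathrm M}=\frac{I_i}{c-I_H}\Big(\bar L_i+\sum_{j\in H}\big(1-\tfrac{I_j}{c}\big)L_j\Big).$$

In our notation, the C-bound is $V_i^{\mathrm C}=I_i(\bar L_i+C(H))/(c-I_H)$, where $C(\emptyset)=0$ and

$$C(J)=\max_{k\in J}\Big\{C(J\setminus k)+\big(1-\tfrac{I_J}{c}\big)L_k\Big\}.\tag{3}$$

## III. Exact Upper Bound on the Credit of an Arbitrary AVB Class

For $j\in H$ and $t\ge0$, define

$$f_j(t)=\min\{I_jt,\ \alpha_j(t)\},\qquad g_j(t)=\min\{L_j+I_jt,\ \alpha_j(t)\},\qquad h_j=g_j-f_j .$$

The functions $f_j$ and $g_j$ are concave and nondecreasing, with $f_j(0)=0$ and $g_j(0)=L_j$. Hence they are $I_j$-Lipschitz. It follows that $h_j(t)=[g_j(t)-I_jt]^+$ is nonincreasing. If $h_j(t)>0$, then $f_j(t)=I_jt$.

For $a\ge 0$ and $J\subseteq H$, the equation $ct=a+\sum_{j\in J}f_j(t)$ has a unique solution, since $I_J<c$. Its left side is at most its right side exactly up to that solution. Define $\tau_0$ by

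$$c\tau_0=\bar L_i+\sum_{j\in H}f_j(\tau_0).$$

Given $x\ge0$, the *date* of a state $y\in\mathbb R_+^H$ is $(x+y_H)/c$. From a state of date $t$, a *$j$-step* is allowed if $y_j\le f_j(t)$. It raises $y_j$ to any value in $[y_j,g_j(t)]$. An *$x$-run* is a finite sequence of steps from $y=0$, and $T(x)$ is the supremum of the final dates of $x$-runs.

An allowed step remains allowed if its date is increased. Every state of a run satisfies $y_j\le g_j(t)$, so

$$ct\le x+\sum_{j\in H}g_j(t).\tag{4}$$

In particular, $T(x)$ is finite.

**Theorem 1 (Exact Credit Bounds).** *In the model of Section II, for every AVB class $i$,*

$$V_i^*=I_i\,T(\bar L_i).$$

The bound uses the curves $\alpha_j$ at the input of the queues. No term has to be added for backlog that the higher classes may have accumulated earlier. The proof needs two lemmas.

**Lemma 1.** *For $x,z\ge0$ and $\lambda\ge1$, we have $T(x+z)\le T(x)+z/(c-I_H)$ and $T(\lambda x)\le\lambda T(x)$.*

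*Proof.* Let $d=z/(c-I_H)$. In an $(x+z)$-run, replace each $y_j$ by $[y_j-I_jd]^+$, and compute dates with $x$. A date $t$ becomes at least $[t-d]^+$. The Lipschitz property gives $[f_j(t)-I_jd]^+\le f_j([t-d]^+)$, and likewise for $g_j$. We thus obtain an $x$-run, which proves the first claim.

For the second, divide the states of a $\lambda x$-run by $\lambda$. Concavity gives $f_j(t)/\lambda\le f_j(t/\lambda)$, and likewise for $g_j$, so the result is an $x$-run. ∎

The next lemma produces all our worst-case scenarios. A *plan* assigns to each $j\in H$ a finite, possibly empty, list of pairs $(u_n,y_n)$ with

$$0\le u_n\le u_{n+1},\qquad y_n\le g_j(u_n),\qquad y_n\le f_j(u_{n+1}).$$

The *supply* $A_j(t)$ is the largest of $f_j(t)$ and of the $y_n$ with $u_n\le t$.

**Lemma 2.** *Let $x\ge\bar L_i$. If a plan satisfies*

$$x+\sum_{j\in H}A_j(t)\ge ct\quad\text{for all } t\in[0,\theta),\tag{5}$$

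*then $V_i^*\ge I_i\theta\bar L_i/x$.*

*Proof.* Fix $0<\lambda<\bar L_i/x$. We first build the arrivals of one class $j\in H$, and omit its index.

Discard the pairs with $y_n\le f(u_n)$, which leaves $A$ unchanged. A remaining pair has $f(u_n)=Iu_n<y_n\le\alpha(u_n)$, so $f(y_n/I)=y_n$. The intervals $[u_n,y_n/I)$ are disjoint, because $y_n\le f(u_{n'})\le Iu_{n'}$ for $n'>n$. Complete them, with intervals of length at most $(1-\lambda)L/I$, into a partition $0=a_0<a_1<\dots<a_N$ with $a_N>\theta$.

Put $\ell_n=f(a_{n+1})-f(a_n)$. Then

$$\ell_n\le I(a_{n+1}-a_n),\qquad \ell_n\le\max\{h(a_n),(1-\lambda)L\}\le L,\tag{6}$$

and $\sum_{a_n\le t}\ell_n\ge A(t)$ for $t\le\theta$. Let a packet of length $\lambda\ell_n$ arrive at time $\lambda a_n$, omitting those of length zero. The first inequality in (6) is the length-rate quotient spacing of [7].

These arrivals respect $\alpha$. Let $k\le n$ and $w=a_n-a_k$. Since $f$ is subadditive and $h$ is nonincreasing,

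$$\sum_{l=k}^n\ell_l=f(a_n)-f(a_k)+\ell_n\le f(w)+h(w)+(1-\lambda)L\le\alpha(w)+(1-\lambda)\alpha(0).$$

After multiplication by $\lambda$, this is at most $\alpha(\lambda w)$ by concavity.

These packets are never held back by a negative credit. Suppose that packet $n$ waits at the head of the queue at time $t$, and that the class last left rest on the arrival of packet $k$. By (2) and (6),

$$V(t)=I(t-\lambda a_k)-\lambda\sum_{l=k}^{n-1}\ell_l\ge I(t-\lambda a_n)\ge0 .$$

Use these arrivals for every $j\in H$. Shifting the time origin, let a lower-priority packet of length $\bar L_i$ start in the empty system shortly before time 0, so that more than $\lambda x$ of it remains at time 0. Let one class $i$ packet arrive at time 0.

For $0\le t<\lambda\theta$, take left limits in (5). This shows that the remainder, plus the data of $H$ that arrived strictly before $t$, exceeds $ct$. So whenever the line becomes free before $\lambda\theta$, some class of $H$ is backlogged, and its credit is nonnegative. Class $i$ therefore waits, and $V_i(\lambda\theta)=\lambda I_i\theta$. Let $\lambda\uparrow\bar L_i/x$. ∎

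The plan with empty lists gives

$$V_i^*\ge I_i\tau_0.\tag{7}$$

*Proof of Theorem 1.* **Lower bound.** Take an $\bar L_i$-run with final date $\theta$. For each step, record its date and the level that it reaches. This is a plan. Given $t<\theta$, consider the first state with date at least $t$. All steps leading to it have dates less than $t$, so it satisfies $y_j\le A_j(t)$ for all $j$. Hence (5) holds with $x=\bar L_i$, and $V_i^*\ge I_i\theta$.

**Upper bound.** Fix a trajectory and a time $t$. As in [3], we go back to a time at which no class $j\le i$ has positive credit. Let $t_0\le t$ be the smallest time such that classes $1,\dots,i$ occupy the line throughout $(t_0,t)$. If a lower-priority packet is in transmission just before $t_0$, let $s$ be its start time. Otherwise the line is idle just before $t_0$, or $t_0=0$, and we let $s=t_0$.

A class with positive credit is backlogged, so R1 gives $V_j(s)\le0$ for all $j\le i$. Also, $c(t_0-s)\le\bar L_i$. With $z=D_i(s,t)$, we get

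$$c(u-s)\le\bar L_i+z+\sum_{j\in H}D_j(s,u),\qquad s\le u\le t.\tag{8}$$

Suppose that a packet of class $j\in H$ and length $\ell$ starts at $u\in[s,t]$. Since $V_j(u)\ge0$, (1) gives

$$D_j(s,u)\le I_j(u-s).\tag{9}$$

Apply (2) at time $s$. It gives $v\le s$ with $D_j(v,s)\ge I_j(s-v)$. The data sent in $[v,u]$ and the new packet all arrived in $[v,u]$. Thus

$$I_j(s-v)+D_j(s,u)+\ell\le\alpha_j(u-v).$$

By (9), the left side is also at most $L_j+I_j(u-v)$. It is therefore at most $g_j(u-v)\le g_j(u-s)+I_j(s-v)$. Together with (9), this gives

$$D_j(s,u)+\ell\le g_j(u-s),\qquad D_j(s,u)\le f_j(u-s).\tag{10}$$

By (8) and (10), the transmissions of $H$ in $[s,t]$, truncated at $t$, form an $(\bar L_i+z)$-run with final date at least $t-s$. Finally, (1), Lemma 1 and $I_i\le c-I_H$ give

$$V_i(t)\le I_i(t-s)-z\le I_iT(\bar L_i)+\frac{I_iz}{c-I_H}-z\le I_iT(\bar L_i).\qquad∎$$

We now evaluate the bound. For class 1 it is the known value $I_1\bar L_1/c$.

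**Proposition 1.** *Let $k\in H$, and suppose that $\alpha_j(\tau_0)\le I_j\tau_0$ for all $j\in H\setminus k$. Then $V_i^*=I_i\theta$, where*

$$c\theta=\bar L_i+g_k(\tau_0)+\sum_{j\in H\setminus k}f_j(\theta).$$

*In particular, $V_2^*=I_2(\bar L_2+g_1(\tau_0))/c$ for every $\alpha_1$. If $\alpha_1(t)=b_1+r_1t$ with $r_1<c$, then*

$$V_2^*=I_2\min\Big\{\frac{\bar L_2}{c-I_1}+\frac{L_1}{c},\ \ \frac{\bar L_2+b_1}{c}+\frac{r_1\bar L_2}{c(c-I_1)},\ \ \frac{\bar L_2+b_1}{c-r_1}\Big\}.\tag{11}$$

*Proof.* For $j\ne k$ we have $g_j=f_j$ on $[\tau_0,\infty)$. A $k$-step at a date $t>\tau_0$ would thus require $ct\le\bar L_i+\sum_jf_j(t)$, which is false. So $y_k\le g_k(\tau_0)$ throughout any $\bar L_i$-run. Every date $t>\tau_0$ then satisfies $ct\le \bar L_i+g_k(\tau_0)+\sum_{j\ne k}f_j(t)$, so no date exceeds $\theta$. Conversely, the plan whose only pair is $(\tau_0,g_k(\tau_0))$, for class $k$, satisfies (5) with $x=\bar L_i$.

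For (11), $\tau_0$ is the smaller of $t_1=\bar L_2/(c-I_1)$ and $t_2=(\bar L_2+b_1)/(c-r_1)$. Hence $g_1(\tau_0)$ is the least of the four numbers $L_1+I_1t_n$ and $b_1+r_1t_n$. The term $L_1+I_1t_2$ can be dropped: it is at least $L_1+I_1t_1$ if $t_2\ge t_1$, and at least $b_1+r_1t_2$ otherwise. The other three give (11). ∎

The first term of (11) is the M-bound.

For class 3, write $\{j,k\}=\{1,2\}$. For $w\ge0$, let $\sigma_j(w)$ solve $c\sigma=\bar L_3+w+f_j(\sigma)$, and put $F_j=f_j\circ\sigma_j$ and $G_j=g_j\circ\sigma_j$. These maps are nondecreasing and $I_j/(c-I_j)$-Lipschitz. Since $I_1+I_2<c$, both $G_j\circ F_k$ and $F_j\circ F_k$ are contractions. Let $e_j$ be the fixed point of $G_j\circ F_k$, so that $w\le G_j(F_k(w))$ if and only if $w\le e_j$. For token buckets, all these maps are piecewise affine.

**Proposition 2.** *Let $v_j=\min\{e_j,G_j(e_k)\}$. For any arrival curves as in Section II,*

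$$V_3^*=\frac{I_3}{c}\Big(\bar L_3+\max\{v_1+G_2(v_1),\ v_2+G_1(v_2)\}\Big).$$

*Proof.* **Upper bound.** A $j$-step at date $t$ has $ct\le\bar L_3+y_k+f_j(t)$, that is, $t\le\sigma_j(y_k)$. It therefore starts with $y_j\le F_j(y_k)$ and ends with $y_j\le G_j(y_k)$. The latter inequality holds in all states, since $y_k$ never decreases.

Before a $k$-step we thus have $y_j\le G_j(F_k(y_j))$, so $y_j\le e_j$. Symmetrically, $y_k\le e_k$ before a $j$-step, so $y_j\le G_j(e_k)$ in all states. Hence a $k$-step starts with $y_j\le v_j$ and ends with $y_1+y_2\le v_j+G_k(v_j)$.

**Lower bound.** By symmetry, it suffices to treat the first term of the maximum. Let $\varphi_j=f_j(\tau_0)$. Then $\sigma_j(\varphi_k)=\tau_0$ and $F_j(\varphi_k)=\varphi_j$. So $\varphi_j$ is the fixed point of $F_j\circ F_k$. As $G_j\ge F_j$, we get $e_j\ge\varphi_j$ and $v_j\ge\varphi_j$.

Assign odd indices to class 1 and even indices to class 2. Below, $j$ is the class of index $n$ and $k$ is the other class. Define

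$$w_0=G_2(v_1),\qquad w_1=v_1,\qquad w_{n+1}=\min\{e_k,F_k(w_n)\}\quad(n\ge1).$$

By induction, $\varphi_j\le w_n\le v_j$ for $n\ge1$; the upper inequality propagates because $F_k(w_n)\le G_k(e_j)$. Consequently, for $n\ge1$,

$$G_j(w_{n+1})=\min\{G_j(e_k),G_j(F_k(w_n))\}\ge w_n,\qquad w_{n+2}\le F_j(F_k(w_n))\le w_n .$$

By contraction, the terms of class $j$ converge to $\varphi_j$. Put $u_n=\sigma_j(w_{n+1})$. Then $u_n\to\tau_0$, and for all $n\ge0$,

$$\tau_0\le u_{n+2}\le u_n,\qquad w_n\le g_j(u_n),\qquad w_{n+2}\le f_j(u_n).$$

So, for $N\ge2$, the pairs $(u_n,w_n)$ with $n=N,\dots,0$ form a plan.

We check (5) with $x=\bar L_3+c(u_N-\tau_0)$ and $c\theta=\bar L_3+w_0+w_1$.

- If $t\le u_N$, it follows from $A_j\ge f_j$ and the definition of $\tau_0$.
- If $u_{n+1}\le t<u_n$ for some $n<N$, then $ct\le\bar L_3+w_{n+1}+f_j(t)\le x+A_k(t)+A_j(t)$.
- Otherwise $t\ge u_n$ for all $n\le N$, and the total supply is at least $w_0+w_1$.

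Apply Lemma 2 and let $N\to\infty$. ∎

For arbitrary $i\ge2$, let $T_\delta(x)$ be the largest final date of an $x$-run whose coordinates are all multiples of $\delta$. By (4), it is found by searching a finite graph.

**Proposition 3.** *For $\varepsilon>0$ and $\delta=\varepsilon\bar L_i/(i-1)$,*

$$V_i^*\le I_i\,T_\delta\big((1+\varepsilon)\bar L_i\big)\le(1+\varepsilon)V_i^* .$$

*For fixed system parameters, the graph has $O(\varepsilon^{-(i-1)})$ vertices as $\varepsilon\to0$.*

*Proof.* Round every coordinate of an $\bar L_i$-run down to a multiple of $\delta$, and increase $x$ by $(i-1)\delta$. No level increases and no date decreases, so the result is a run. This gives the first inequality. The second follows from $T_\delta\le T$ and Lemma 1. The vertex count follows from (4). ∎

## IV. A Closed-Form Bound within a Constant Factor

Fix $\tau\ge\tau_0$, and let

$$\eta_j=h_j(\tau),\qquad K=\{j\in H:\eta_j>0\},\qquad c_0=c-\sum_{j\in H\setminus K}f_j'(\tau),$$

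where $f_j'$ is the right derivative. For $J\subseteq K$ and $\gamma>I_J$, put

$$B_\gamma(J)=\eta_J-\frac1\gamma\Big(\sum_{j\in J}I_j\eta_j+\sum_{j,k\in J,\ j<k}\min\{I_j\eta_k,I_k\eta_j\}\Big).$$

Given an ordered partition $\Pi=(K_1,\dots,K_q)$ of $K$, let $c_l=c_{l-1}-I_{K_l}$, so that $c_l\ge c-I_H>0$. Define

$$E(\tau,\Pi)=\frac1{c_q}\sum_{l=1}^qB_{c_{l-1}}(K_l).$$

Write $E(\tau)$ for this quantity when the blocks are singletons $\{j_1\},\dots,\{j_q\}$, sorted by nondecreasing $\eta_j/I_j$:

$$E(\tau)=\frac1{c_q}\sum_{l=1}^q\frac{c_l}{c_{l-1}}\,\eta_{j_l}.$$

**Theorem 2 (Closed-Form Credit Bounds).** *Let $\kappa=4\ln2$. In the model of Section II, for every $\tau\ge\tau_0$ and every $\Pi$,*

$$I_i\min\Big\{\tau,\ \frac{\bar L_i}{c_q}+\frac{E(\tau)}{\kappa}\Big\}\le V_i^*\le I_i\big(\tau+E(\tau,\Pi)\big).\tag{12}$$

*Consequently,*

$$V_i^*\le\inf_{\tau\ge\tau_0}I_i\big(\tau+E(\tau)\big)\le(1+\kappa)V_i^*<3.78\,V_i^*.\tag{13}$$

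*If all $\alpha_j$ are infinite, then $I_i(\tau_0+E(\tau_0))\le\kappa V_i^*<2.78\,V_i^*$.*

*Proof.* **Step 1: one block.** A *linear run* of type $(J,\gamma,x)$ is an $x$-run with class set $J$, line rate $\gamma$, and the functions $I_jt$ and $\eta_j+I_jt$ in place of $f_j$ and $g_j$. We claim that its final date $t$ satisfies

$$(\gamma-I_J)t\le x+B_\gamma(J).\tag{14}$$

This step adapts the recursion of [4] to runs. For $k\in J$, the definition of $B_\gamma$ gives

$$B_\gamma(J)\ge B_\gamma(J\setminus k)+(1-I_J/\gamma)\eta_k,\tag{15}$$

with equality when $k$ maximizes $I_k/\eta_k$ over $J$. In particular $B_\gamma\ge0$, so (14) holds for a run with no step.

We use induction on $|J|$. Let the last step be a $k$-step at date $s$, and let $z$ be the sum of the other coordinates. Then $s\le s':=(x+z)/(\gamma-I_k)$. Before the last step, $y_k\le I_ks'$. The steps of the other classes therefore form a linear run of type $(J\setminus k,\gamma,x+I_ks')$, with final date $s'$. By induction,

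$$(\gamma-I_J)s'\le x+B_\gamma(J\setminus k).$$

Since $t\le s'+\eta_k/\gamma$, (15) gives (14).

**Step 2: several blocks.** Consider a state of a linear run of type $(K,c_0,x)$. Let $t$ be its date and $z$ the sum of its coordinates outside $K_1$. The $K_1$-steps made so far form a linear run of type $(K_1,c_0,x+z)$ with final date $t$. By (14),

$$c_1t\le x+B_{c_0}(K_1)+z.$$

Deleting the coordinates in $K_1$ thus leaves a linear run of type $(K\setminus K_1,c_1,x+B_{c_0}(K_1))$, in which no date is smaller. Repeating this for all blocks shows that a linear run of type $(K,c_0,0)$ has final date at most $E(\tau,\Pi)$.

**Step 3: the upper bound.** In an $\bar L_i$-run, put $\tilde y_j=[y_j-f_j(\tau)]^+$ for $j\in K$. In a state of date $t\ge\tau$, each $j\notin K$ has

$$y_j\le g_j(t)=f_j(t)\le f_j(\tau)+f_j'(\tau)(t-\tau).$$

Since $\bar L_i+\sum_jf_j(\tau)\le c\tau$, every state satisfies $c_0[t-\tau]^+\le\tilde y_K$.

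By the Lipschitz property, a $j$-step with $j\in K$ starts with $\tilde y_j\le I_j[t-\tau]^+$ and ends with $\tilde y_j\le\eta_j+I_j[t-\tau]^+$. So $\tilde y$ is a linear run of type $(K,c_0,0)$. Step 2 gives $t-\tau\le E(\tau,\Pi)$, and Theorem 1 gives the upper bound in (12).

**Step 4: choice of periods.** For the lower bound, we let the classes of $K$ send periodically, with staggered phases. Relabel them $1,\dots,q$ so that $P_l=\eta_l/I_l$ is nondecreasing. We round the $P_l$ to randomly shifted powers of two, a device from inventory theory [8], [9].

For $\xi\in[0,1)$, let $\pi_l=2^{\xi+\lfloor\log_2P_l-\xi\rfloor}$. Then $\pi_l\le P_l$, and $\pi_{l+1}$ is a multiple of $\pi_l$. The mean of $\pi_l$ over $\xi$ is $P_l\int_0^12^{-v}dv=P_l/(2\ln2)$. We can therefore fix $\xi$ such that

$$\frac12\sum_{l=1}^q\frac{c_l}{c_{l-1}}I_l\pi_l\ge\frac{c_qE(\tau)}{\kappa}.\tag{16}$$

**Step 5: choice of phases.** Given a phase $\phi_l$, let $R_l(t)$ be $I_l$ times the first point of $\phi_l+\pi_l\mathbb Z$ strictly after $t$. Start from $M_0(t)=-c_0t$ and $\mu_0=0$. We construct phases and continuous nonincreasing functions $M_l$ on $\mathbb R$ such that:

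- (a) $M_l(t)\le\sum_{k\le l}R_k(t)-c_0t$;
- (b) $M_l(t)+c_lt$ is $\pi_l$-periodic, and its mean $\mu_l$ is at least $\mu_{l-1}+\frac12I_l\pi_lc_l/c_{l-1}$.

Write $M=M_{l-1}$, $\gamma=c_{l-1}$, $\pi=\pi_l$ and $\ell=I_l\pi<\gamma\pi$. Since the periods divide one another, $M(t+\pi)=M(t)-\gamma\pi$. For a phase $\phi$, define

$$M_l(t)=I_lu+\min\{M(u),\ M(t)+\ell\},\qquad u\in\phi+\pi\mathbb Z,\quad u\le t<u+\pi.$$

On this interval, $M_l$ is nonincreasing and goes from $I_lu+M(u)$ to the limit $I_l(u+\pi)+M(u+\pi)$. So it is continuous and nonincreasing on $\mathbb R$. Also, $M_l\le M+R_l$ and $M_l(t+\pi)=M_l(t)-c_l\pi$. This proves (a) and the periodicity. Moreover,

$$\mu_l-\mu_{l-1}=\frac1\pi\int_\phi^{\phi+\pi}\min\{M(\phi)-M(t),\ \ell\}\,dt-\frac\ell2 .$$

Let $\psi(z)=\min\{t:-M(t)\ge z\}$. Then $-M(\psi(z))=z$ and $\psi(z+\gamma\pi)=\psi(z)+\pi$. For $\phi=\psi(z)$, integration over level sets shows that the last integral equals

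$$\int_0^\ell\big(\pi+\psi(z)-\psi(z+w)\big)\,dw .$$

The function $\psi(z)-z/\gamma$ is periodic, so the mean of $\psi(z+w)-\psi(z)$ over $z\in[0,\gamma\pi)$ is $w/\gamma$. The integral thus has mean $\ell\pi-\ell^2/(2\gamma)$. For some $z$, therefore,

$$\mu_l-\mu_{l-1}\ge\frac\ell2\Big(1-\frac{I_l}{\gamma}\Big).$$

Taking $\phi_l=\psi(z)$ proves (b).

**Step 6: the lower bound.** Let $\theta$ be the minimum in (12). By (b) and (16), $M_q(t)+c_qt\ge c_qE(\tau)/\kappa$ at some time. Shifting all phases by $\Delta$, and replacing $M_q(t)$ by $M_q(t-\Delta)-c_q\Delta$, preserves (a). So we may assume that this time is $\theta$. For $t\le\theta$,

$$\bar L_i+\sum_{l\in K}R_l(t)-c_0t\ge\bar L_i+M_q(\theta)\ge\bar L_i+\frac{c_qE(\tau)}{\kappa}-c_q\theta\ge0.\tag{17}$$

Give class $l\in K$ the pairs $(u,R_l(u))$, for $u=0$ and for $u\in(\phi_l+\pi_l\mathbb Z)\cap(0,\tau]$. On $[0,\tau]$ we have $f_l(u)=I_lu$ and $g_l(u)\ge I_lu+\eta_l\ge R_l(u)$. So these pairs form a plan, with $A_l\ge R_l$ on $[0,\tau]$.

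Give the other classes empty lists. By concavity, they supply at least $(c-c_0)t$ in total for $t\le\tau$. Thus (17) implies (5) with $x=\bar L_i$, and Lemma 2 completes the proof of (12).

**Step 7: the ratios.** Let $T^*=V_i^*/I_i$, which is at least $\tau_0$ by (7). For $\tau>T^*$, the lower bound in (12) forces $E(\tau)\le\kappa T^*$. Letting $\tau\downarrow T^*$ gives (13).

If all $\alpha_j$ are infinite, then $E$ is constant and $\tau_0=\bar L_i/c_q$. Letting $\tau\to\infty$ gives $T^*\ge\tau_0+E/\kappa$, which implies the last claim. ∎

A suitable $\tau$ is found by bisection. Start with $\tau_1=\tau_0$ and $\tau_2=\tau_0+L_H/(c-I_H)$. Assign the midpoint $\tau$ to $\tau_1$ if $E(\tau)\ge\kappa\tau$, and to $\tau_2$ otherwise. By (7) and (12), this maintains $\tau_1\le T^*$ and $E(\tau_2)<\kappa\tau_2$. Once $\tau_2\le1.001\,\tau_1$, the bound at $\tau_2$ is below $3.78\,V_i^*$. Each evaluation of $E$ requires only the values and slopes of the curves, and one sort.

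We finally compare with the existing bounds.

**Proposition 4.**

1. *$V_i^*\le V_i^{\mathrm C}\le V_i^{\mathrm M}$.*
2. *Let $i\ge2$ and $\alpha_j(t)=b_j+r_jt$ for $j\in H$, with $r_H<c$. Any credit bound $W$ that holds for unconstrained arrivals satisfies*
$$\frac{W}{V_i^*}\ge\frac{(c-r_H)\bar L_i}{(c-I_H)(\bar L_i+b_H)}.$$
*For fixed traffic, this tends to infinity as $I_H\to c$.*
3. *Even with unconstrained arrivals, $V_3^{\mathrm C}/V_3^*$ can be arbitrarily large.*

*Proof.* 1) Removing the arrival curves can only increase $V_i^*$. After doing so, $\eta_j=L_j$ and $c_0=c$. By (15) and its equality case, $B_c$ satisfies (3). So $V_i^{\mathrm C}$ is the upper bound in (12) with $\tau=\tau_0$ and one block. The second inequality follows from $I_J\ge I_k$ in (3).

2) By (4), $V_i^*\le I_i(\bar L_i+b_H)/(c-r_H)$. By (7) for unconstrained arrivals, $W\ge I_i\bar L_i/(c-I_H)$.

3) Take $I_1=I_2=(1-\varepsilon)c/2$, $I_3<\varepsilon c$ and $L_1=\bar L_3=\varepsilon L_2$. Then $C(H)\ge L_2/2$, so $V_3^{\mathrm C}\ge I_3L_2/(2\varepsilon c)$. On the other hand, $\tau_0=L_2/c$ and $E(\tau_0)\le3L_2/c$. The ratio is thus at least $1/(8\varepsilon)$. ∎

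## V. Numerical Evaluation

We take the port of [1], without CDT. It has $c=100$ Mbps, $(I_1,I_2,I_3)=(50,15,10)$ Mbps and $(L_1,L_2,L_3,L_{BE})=(1.6,12,4,8)$ Kb. We consider two token-bucket profiles, with bursts in Kb and rates in Mbps:

- P1: $(b_1,r_1)=(6.4,25)$ and $(b_2,r_2)=(24,7.5)$;
- P2: $(b_1,r_1)=(3.2,10)$ and $(b_2,r_2)=(12,5)$.

Table I shows the exact values given by Propositions 1 and 2. It also shows the closed form $I_i(\tau+E(\tau))$, evaluated at $\tau_0$, except for class 3 under P1, where $\tau=256$ µs.

**Table I.** Credit upper bounds in Kb, rounded to two decimals.

| Bound | $i=2$ | $i=3$ |
|---|---|---|
| M-bound [1] | 2.64 | 5.43 |
| C-bound [4] | 2.64 | 5.36 |
| Exact, unconstrained arrivals | 2.64 | 4.91 |
| Closed form, P1 | 2.64 | 4.16 |
| Exact, P1 | 2.64 | 3.99 |
| Closed form, P2 | 1.87 | 2.66 |
| Exact, P2 | 1.87 | 2.66 |

For class 3, no traffic-independent analysis can gain more than 8.4% over the C-bound. Using the arrival curves gains 25% under P1 and 50% under P2. For class 2, where the M-bound is tight for unconstrained arrivals, the gain is 29% under P2.

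These gains require idle slopes above the traffic rates. Indeed, a token bucket with $r_j\ge I_j$ changes neither $f_j$ nor $g_j$.

Without CDT, a credit bound $V$ gives class $i$ the service curve $I_i[t-V/I_i]^+$ [3, Theorem 1]. For class 3, its latency is 543 µs with the M-bound and 536 µs with the C-bound. Theorem 1 lowers it to 399 µs under P1 and to 266 µs under P2. For class 2 under P2, the latency falls from 176 µs to 124 µs.
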